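# Almost Everywhere Accumulation Points of the Iterative Proportional Fitting Procedure: At Most Two for Every Bivariate Density, a Continuum for a Singular Input

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative proportional fitting procedure (IPF procedure) is analyzed on a product of two arbitrary measurable spaces. It alternately rescales a finite input measure to two given finite marginals, which are assumed to have the same null sets as the marginals of the input. We prove that if the input has a density with respect to a product measure, then the even-step densities and the odd-step densities converge almost everywhere. Neither feasibility of the marginals nor a finite I-divergence is required. For densities, this proves a conjecture of Gietl and Reffel (2013) in the almost everywhere sense. The two limits are biproportional fits on countably many rectangles and vanish elsewhere. Without a density the conjecture is false: we obtain singular inputs with feasible marginals and a continuum of accumulation points. For connected inputs, singular or not, a uniform flow condition is shown to be necessary and sufficient for the procedure and its normalized scaling factors to converge for all inputs with the same null sets.

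**Keywords** Iterative proportional fitting · Sinkhorn algorithm · Accumulation points · Almost everywhere convergence · Infeasible marginals · Strong ergodicity

**Mathematics Subject Classification (2020)** 62H17 · 62B10 · 28A35 · 49Q22

## 1. Introduction

A recurring task in statistics and in entropic optimal transport is the following. A finite measure $A$ on a product space $X\times Y$ is to be multiplied by a function of $x$ and a function of $y$ so that the result has two prescribed marginals. The iterative proportional fitting procedure (IPF procedure), also called the Sinkhorn algorithm, corrects one marginal at a time. It can be run whether or not the marginals are *feasible*, that is, whether or not some measure dominated by $A$ has them.

For matrices, Gietl and Reffel (2013) proved that the even-step and odd-step subsequences always converge. They conjectured the same on continuous spaces, and they asked for necessary and sufficient conditions for convergence of the whole sequence there. We obtain three results. All of them assume that the marginals of $A$ have the same null sets as the prescribed ones, so that the procedure is defined.

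- If $A$ has a density with respect to a product measure, both subsequences of densities converge almost everywhere, with no further assumption (Theorem 6.6). Mass may escape in the limit, and the measures need not converge even weakly (Example 6.8).
- For singular $A$ the conjecture can fail almost everywhere, in total variation and in the weak topology, even for feasible marginals. In our example every feasible measure is an accumulation point (Theorem 7.3). So feasibility, which is the convergence criterion for matrices, is not sufficient for general measures.
- For connected $A$, singular or not, the whole sequence and its normalized factors converge for all inputs equivalent to $A$ if and only if a uniform version of the classical flow inequalities holds (Theorem 7.1).

The procedure goes back to Kruithof (1937) and Deming and Stephan (1940), and its continuous version to Kullback (1968). Rüschendorf (1995) proved convergence for densities under regularity conditions. Reffel (2014) treats continuous measures by alternating minimization of $f$-divergences, also under regularity conditions. For densities $e^{-c}$, Nutz and Wiesel (2023) proved convergence in total variation when $c$ is nonnegative, continuous and exponentially integrable. Brannan and Gerolin (2027) require only an integrable $c$ with an integrable separable lower bound. In both settings the density is positive almost everywhere, so the marginals are feasible. Léger (2021) proved convergence of the marginals when a feasible measure of finite I-divergence exists.

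For infeasible matrix problems, the two limits and their block structure were determined by Aas (2014), Brossard and Leuridan (2018), Baradat and Ventre (2022) and Hayashi et al (2024). Baradat and Ventre also raise the question for Polish spaces. The proof of Gietl and Reffel rests on the five-points property of Csiszár and Tusnády (1984), on compactness, and on finiteness of I-divergences. The last two are unavailable here. We work instead with level sets of the scaling factors. They lead to a measurable version of the decomposition of Dulmage and Mendelsohn (1958), in which a nonatomic part appears besides the blocks.

Section 2 collects two elementary tools, and Section 3 defines the procedure. Section 4 shows that the marginals converge. Section 5 introduces blocks and analyzes the procedure on them. Section 6 proves almost everywhere convergence for densities. Section 7 contains the criterion and the counterexample for general measures.

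In the sequel, all sets and functions are measurable, and relations between sets hold up to null sets. The marginals of a measure $P$ on $X\times Y$ are $P_X$ and $P_Y$. The symbols $\ll$, $\approx$ and $\|\cdot\|$ denote dominance, equivalence and the total variation norm. A sequence $(f_n)$ is *bounded in measure* with respect to $m$ if $\lim_{M\to\infty}\limsup_n m(|f_n|>M)=0$. Boundedness above and below in measure are defined likewise. We use Fatou's lemma and dominated convergence also for convergence in measure.

## 2. Affinities and cuts

### 2.1. Affinities

Let $\Phi(p,q)$ be $\sqrt{pq}$, or $\min(p,\tau q)$ with $\tau>0$. For finite measures $P,Q$ with densities $p,q$ relative to $P+Q$, set $\Phi(P,Q):=\int\Phi(p,q)\,d(P+Q)$. Since $\Phi$ is concave and positively homogeneous, Jensen's inequality gives the *marginal inequality*

$$\Phi(P,Q)\le\Phi(P_X,Q_X).\tag{2.1}$$

Equality holds if $P$ has a $Q$-density depending on $x$ only. The same statements hold for $Y$. This is the monotonicity of $f$-divergences (Liese and Vajda 1987).

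### 2.2. Cuts

Let $Z$ be the disjoint union of $X$ and $Y$. Measures on $X$ or $Y$ are regarded as measures on $Z$. For a function $f$ on $Z$ we write $\nabla f(x,y):=f(x)-f(y)$. For $G\subseteq Z$ we define the following subsets of $X\times Y$:

$$\operatorname{out}G:=\{x\in G,\ y\notin G\},\qquad \operatorname{in}G:=\{x\notin G,\ y\in G\},\qquad \partial G:=\operatorname{out}G\cup\operatorname{in}G.$$

Every finite measure $P$ satisfies the *balance equation*

$$P(\operatorname{in}G)-P(\operatorname{out}G)=P_Y(G)-P_X(G).\tag{2.2}$$

## 3. IPF procedure

The data are a nonzero finite *row marginal* $\mu$ on $X$, a nonzero finite *column marginal* $\nu$ on $Y$, and a finite *input measure* $A$ on $X\times Y$ with $A_X\approx\mu$ and $A_Y\approx\nu$. The total masses of $\mu$ and $\nu$ may differ. Starting from $A(0):=A$, the *IPF sequence* is defined for $n\ge0$ as follows.

- Odd steps fit the row marginal:
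$$A(2n+1):=\rho_n(x)^{-1}A(2n),\qquad \rho_n:=dA(2n)_X/d\mu.\tag{3.1}$$
- Even steps fit the column marginal:
$$A(2n+2):=\sigma_n(y)^{-1}A(2n+1),\qquad \sigma_n:=dA(2n+1)_Y/d\nu.\tag{3.2}$$

By induction $A(t)\approx A$, and we fix positive finite versions of $\rho_n$ and $\sigma_n$. With the *scaling factors* $u_n:=\prod_{k<n}\rho_k^{-1}$ and $v_n:=\prod_{k<n}\sigma_k^{-1}$ we have

$$C_n:=A(2n)=u_nv_nA,\qquad A(2n+1)=u_{n+1}v_nA.\tag{3.3}$$

Moreover,

$$\|A(2n+1)-A(2n)\|=\|\rho_n-1\|_1,\qquad \|A(2n+2)-A(2n+1)\|=\|\sigma_n-1\|_1.\tag{3.4}$$

After exchanging $X$ and $Y$, the sequence $A(1),A(2),\dots$ is again an IPF sequence. We refer to this fact as *symmetry*.

Let $\mathcal C$ be the set of measures $C\ll A$ with $C_Y=\nu$. It contains $C_n$ for $n\ge1$. The marginals are feasible if some $D\in\mathcal C$ has $D_X=\mu$. A set $G\subseteq Z$ is *absorbing* if $A(\operatorname{out}G)=0$.

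We say that *$A$ has a density* if $A=a\cdot(\mu\otimes\nu)$. This holds whenever $A$ is dominated by some product of $\sigma$-finite measures, as in Kullback's setting. In this case we put $Kv(x):=\int a(x,y)v(y)\,d\nu(y)$ and $K^*u(y):=\int a(x,y)u(x)\,d\mu(x)$. For $n\ge1$ we then have, almost everywhere,

$$u_nKv_{n-1}=1,\qquad v_nK^*u_n=1,\qquad u_nKv_n=\rho_n,\qquad v_nK^*u_{n+1}=\sigma_n.\tag{3.5}$$

A density is assumed only in Section 6.

## 4. Convergence of the marginals

As a preparation we show that the marginal which is not being fitted converges. The Hellinger affinity takes the place of I-divergence, because it is always finite.

**Lemma 4.1 (Limit marginals).**

(i) *There are almost everywhere positive functions $\rho$ and $\sigma$ with $\rho_n\to\rho$ in $L^1(\mu)$ and $\sigma_n\to\sigma$ in $L^1(\nu)$.*

(ii) *The function $\rho$ depends on $A$ only through its null sets.*

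(iii) *If $\mu(X)=\nu(Y)$ and $\mu(G)\le\nu(G)$ for all absorbing $G$, then $\rho=1$ and $\sigma=1$. This applies in particular to feasible marginals.*

*Proof.* (i) We apply (2.1) to the pairs $(A(2n),A(2n+1))$ and $(A(2n+2),A(2n+1))$. For $n\ge1$ this gives

$$\int\Phi(\rho_n,1)\,d\mu\le\int\Phi(1,\sigma_n)\,d\nu\le\int\Phi(\rho_{n+1},1)\,d\mu.\tag{4.1}$$

Hence $\int\sqrt{\rho_n}\,d\mu$ and $\int\sqrt{\sigma_n}\,d\nu$ have a common limit $H\le\sqrt{\mu(X)\nu(Y)}$. Put $f_n:=\frac1n\sum_{k<n}\sqrt{\rho_k}$ and $g_n:=\frac1n\sum_{k<n}\sqrt{\sigma_k}$. The inequality of arithmetic and geometric means gives $f_ng_n\ge(u_nv_n)^{-1/(2n)}$. Since $\int u_nv_n\,dA=\nu(Y)$, the series $\sum n^{-2}u_nv_n$ converges $A$-almost everywhere. Therefore

$$\liminf_n f_n(x)g_n(y)\ge1\qquad A\text{-almost everywhere}.\tag{4.2}$$

Let $C\in\mathcal C$ and $\rho_C:=dC_X/d\mu$. Fatou's lemma and the Cauchy–Schwarz inequality yield

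$$\int\sqrt{\rho_C}\,d\mu=\int\rho_C^{-1/2}\,dC\le\liminf_n\int\Big(\frac{f_ng_n}{\rho_C}\Big)^{1/2}dC\le\lim_n\Big(\int f_n\,d\mu\int g_n\,d\nu\Big)^{1/2}=H.\tag{4.3}$$

Take $C=(C_n+C_k)/2$ and write $p=\sqrt{\rho_n}$, $q=\sqrt{\rho_k}$. We have

$$\sqrt{\frac{p^2+q^2}2}-\frac{p+q}2\ge\frac{(p-q)^2}{6(p+q)}.$$

By (4.3), the integral of the right-hand side tends to $0$ as $n,k\to\infty$. By Cauchy–Schwarz, so does $\int|p-q|\,d\mu$. Hence $\rho_n$ converges in measure.

By (4.1), the quantity $\int(\rho_n-\tau)^+d\mu=\nu(Y)-\int\min(\rho_n,\tau)\,d\mu$ is nonincreasing in $n\ge1$. So $(\rho_n)$ is uniformly integrable and converges in $L^1$. By symmetry, $(\sigma_n)$ converges in $L^1$ too. Now (4.2) gives

$$\rho(x)\sigma(y)\ge1\qquad A\text{-almost everywhere}.\tag{4.4}$$

Both limits are finite, so both are positive.

(ii) By (4.3), $\rho$ maximizes the continuous, strictly concave functional $f\mapsto\int\sqrt f\,d\mu$ on the $L^1$-closure of the convex set $\{\rho_C:C\in\mathcal C\}$. The maximizer is unique, and $\mathcal C$ depends on $A$ only through its null sets.

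(iii) By (4.1), $\int\min(\rho,\tau)\,d\mu=\int\min(1,\tau\sigma)\,d\nu$ for all $\tau>0$. We take right derivatives in $\tau$ and subtract them from $\mu(X)=\int\sigma\,d\nu$. This gives

$$\mu(\rho\le\tau)=\int_{\{\sigma\ge1/\tau\}}\sigma\,d\nu\ge\frac1\tau\,\nu(\sigma\ge1/\tau).$$

By (4.4), the set $\{\rho\le\tau\}\cup\{\sigma\ge1/\tau\}$ is absorbing. The hypothesis therefore forces $\mu(\rho\le\tau)=0$ for $\tau<1$. Since $\int\rho\,d\mu=\nu(Y)=\mu(X)$, we get $\rho=1$. Then $\sigma\ge1$ by (4.4), and $\sigma=1$ in the same way. Feasible marginals satisfy the hypothesis by (2.2). □

## 5. Critical sets and blocks

Put $\mu^*:=\rho\mu$, and let $m:=\mu^*+\nu$ on $Z$. By Lemma 4.1 we have $m\approx\mu+\nu$ and $\mu^*(X)=\nu(Y)$. For absorbing $G$, the balance equation gives

$$\nu(G)-\mu^*(G)=\lim_n C_n(\partial G)\ge0.\tag{5.1}$$

For arbitrary $G\subseteq Z$ we define

$$\kappa(G):=A(\operatorname{out}G)+\big(\nu(G)-\mu^*(G)\big)^+.$$

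We call $G$ *critical* if $\kappa(G)=0$, that is, if $G$ is absorbing and $\mu^*(G)=\nu(G)$. The sets $\emptyset$ and $Z$ are critical. Let $\mathcal T$ be the $\sigma$-algebra generated by the critical sets.

**Lemma 5.1 (Critical sets).** *Countable unions and intersections of critical sets are critical. For every $E\in\mathcal T$ we have $C_n(\partial E)\to0$.*

*Proof.* Absorbing sets are stable under countable unions and intersections. For critical $G$ and $G'$, the values of $\nu-\mu^*$ on $G\cup G'$ and $G\cap G'$ are nonnegative and add up to $0$. So both sets are critical. Monotone limits give the countable case.

The sets $E$ with $C_n(\partial E)\to0$ form an algebra, which contains the critical sets by (5.1). It is a $\sigma$-algebra because $C_n(\partial E)\le C_n(\partial E')+m(E\triangle E')+\|\rho_n-\rho\|_1$. □

In particular, for each set there is a smallest critical set containing it and a largest critical set disjoint from it.

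We define the *potential* $\varphi_n$ on $Z$ as $\log u_n$ on $X$ and $-\log v_n$ on $Y$. Then $C_n=e^{\nabla\varphi_n}A$. The next lemma shows that the potential can drift apart only across nearly critical sets.

**Lemma 5.2 (Splitting).** *Let $\psi_n:=\varphi_n-\lambda_n$ with arbitrary real numbers $\lambda_n$. Every subsequence has a further subsequence along which there are numbers $s_n\to\infty$ with the following properties.*

(i) *The sets $G_n^+:=\{\psi_n>s_n\}$ and $G_n^-:=\{\psi_n>-s_n\}$ satisfy $\kappa(G_n^\pm)\to0$.*

(ii) *The functions $\psi_n1_{\{|\psi_n|\le s_n\}}$ are bounded in measure.*

*Proof.* Pass to a subsequence along which $p(k):=\lim_n m(|\psi_n|\le k)$ exists for all $k\in\mathbb N$, and let $p:=\sup_kp(k)$. Choose integers $k_n\to\infty$ so slowly that $m(|\psi_n|\le k_n)$ and $m(|\psi_n|\le3k_n)$ both tend to $p$. Put $s_n:=2k_n$. Then $m(k<|\psi_n|\le s_n)\to p-p(k)$, which proves (ii).

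The sets $N_n:=\{k_n<|\psi_n|\le3k_n\}$ satisfy $m(N_n)\to0$. Let $G$ be $G_n^+$ or $G_n^-$. For pairs $(x,y)$ with $x\notin N_n$ we have $\nabla\psi_n\ge k_n$ on $\operatorname{out}G$ and $\nabla\psi_n\le-k_n$ on $\operatorname{in}G$. Hence

$$A(\operatorname{out}G)\le A_X(N_n)+e^{-k_n}\nu(Y),\qquad C_n(\operatorname{in}G)\le(C_n)_X(N_n)+e^{-k_n}\|A\|.$$

Both bounds tend to $0$. By (2.2), $\nu(G)-\mu^*(G)\le C_n(\operatorname{in}G)+\|\rho_n-\rho\|_1$. This proves (i). □

A *block* is a set $B=T\setminus T'$ of positive measure, with $T'\subseteq T$ critical, that cannot be split by nearly critical sets:

$$\kappa(G_n)\to0\quad\Longrightarrow\quad\min\{m(B\cap G_n),\,m(B\setminus G_n)\}\to0.\tag{5.2}$$

We write $I:=B\cap X$ and $J:=B\cap Y$, so that $\mu^*(I)=\nu(J)>0$. By Lemma 4.1 (ii), the blocks depend only on $\mu$, $\nu$ and the null sets of $A$.

**Theorem 5.3 (Convergence on a block).** *Let $B$ be a block. There are numbers $\lambda_n$ and a finite function $\psi$ on $B$ such that the following statements hold.*

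(i) *We have $\varphi_n-\lambda_n\to\psi$ in measure on $B$.*

(ii) *The restrictions of $C_n$ to $I\times J$ converge in total variation to $e^{\nabla\psi}A|_{I\times J}$. This measure has the marginals $\mu^*|_I$ and $\nu|_J$.*

(iii) *On $I$, the function $\rho$ equals the constant $\gamma:=\nu(J)/\mu(I)$, and $e^{\lambda_n-\lambda_{n+1}}\to\gamma$.*

*Proof.* Choose $\lambda_n$ such that $\psi_n:=\varphi_n-\lambda_n$ satisfies

$$\int_B\arctan\psi_n\,dm=0.\tag{5.3}$$

*Step 1: boundedness.* Consider a subsequence as in Lemma 5.2. By (5.3), neither $m(B\setminus G_n^+)$ nor $m(B\cap G_n^-)$ can accumulate at $0$. So (5.2) gives $m(B\cap G_n^+)\to0$ and $m(B\setminus G_n^-)\to0$. By Lemma 5.2 (ii), this subsequence is bounded in measure on $B$. Every subsequence contains such a subsequence, so the whole sequence $(\psi_n)$ is bounded in measure on $B$.

*Step 2: convergence of the measures.* Since $C_n(\partial B)\to0$, the marginals of $C_n|_{I\times J}$ converge in total variation to $\mu^*|_I$ and $\nu|_J$. Let $n_k,n_k'\to\infty$ be arbitrary, and put $\delta_k:=\psi_{n_k}-\psi_{n_k'}$. As $\arctan$ is bounded, we get

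$$\int_{I\times J}\nabla(\arctan\delta_k)\,\big(e^{\nabla\psi_{n_k}}-e^{\nabla\psi_{n_k'}}\big)\,dA\to0.$$

Both factors have the sign of $\nabla\delta_k$. Their product is bounded away from $0$ where $|\nabla\delta_k|\ge\varepsilon$ and the four values of the potentials lie in $[-M,M]$. By Step 1 it follows that

$$\nabla\delta_k\to0\quad\text{in $A$-measure on }I\times J.\tag{5.4}$$

Thus $e^{\nabla\psi_n}$ converges in $A$-measure on $I\times J$. It is uniformly integrable there, because

$$C_n\big((I\times J)\cap\{\nabla\psi_n>2M\}\big)\le m(B\cap\{|\psi_n|>M\})+\|\rho_n-\rho\|_1.$$

Hence $C_n|_{I\times J}$ converges in total variation to a measure $F\ll A$ with marginals $\mu^*|_I$ and $\nu|_J$.

*Step 3: convergence of the potentials.* Pass to a subsequence along which the distribution of $\delta_k$ under $m|_B$ converges weakly. Suppose the limit is not concentrated at one point. Then there are $s<s'$ such that $m(B\cap\{\delta_k<s\})$ and $m(B\cap\{\delta_k>s'\})$ stay away from $0$. By (5.4),

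$$\int_s^{s'}A\big((I\times J)\cap\partial\{\delta_k>z\}\big)\,dz\le\int_{I\times J}\min(|\nabla\delta_k|,\,s'-s)\,dA\to0.$$

So there are $z_k\in[s,s']$ such that $E_k:=B\cap\{\delta_k>z_k\}$ satisfies $A((I\times J)\cap\partial E_k)\to0$. Since $T$ and $T'$ are critical, the balance equation for $F$ gives

$$\kappa(T'\cup E_k)\le A\big((I\times J)\cap\partial E_k\big)+F(\partial E_k)\to0.$$

This contradicts (5.2). Hence $\delta_k$ converges in measure on $B$ to a constant, which is $0$ by (5.3) and Step 1. So $(\psi_n)$ is a Cauchy sequence in measure on $B$. This proves (i) and (ii).

Finally, $\log\rho_n=\psi_n-\psi_{n+1}+\lambda_n-\lambda_{n+1}$ on $I$. Therefore $\rho$ is constant on $I$ and equals $\lim e^{\lambda_n-\lambda_{n+1}}$. Its value follows from $\mu^*(I)=\nu(J)$. □

## 6. Accumulation points for input densities

In this section $A=a\cdot(\mu\otimes\nu)$, and $S:=\{a>0\}$. The sections of a set $W\subseteq X\times Y$ are denoted by $W_x\subseteq Y$ and $W^y\subseteq X$.

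**Lemma 6.1 (Compactness).** *If $\kappa(G_n)\to0$, then a subsequence of $(1_{G_n})$ converges in measure to the indicator of a critical set.*

*Proof.* Pass to a subsequence with $1_{G_n}\to f$ weakly in $L^2(m)$. Then $0\le f\le1$, and the convergence holds against all integrable functions. Approximating $a$ in $L^1(\mu\otimes\nu)$ by linear combinations of indicators of rectangles, we get

$$\int f(x)(1-f(y))\,dA=\lim_nA(\operatorname{out}G_n)=0.$$

So $G:=(X\cap\{f>0\})\cup(Y\cap\{f=1\})$ is absorbing. By (5.1) and $\kappa(G_n)\to0$,

$$\int f\,d\mu^*\le\mu^*(G)\le\nu(G)\le\int f\,d\nu\le\int f\,d\mu^*.$$

Hence $G$ is critical and $f=1_G$. Indicators that converge weakly to an indicator converge in measure. □

**Lemma 6.2 (Decomposition).** *The blocks are the atoms of $(\mathcal T,m)$. They form a countable, possibly empty, family of disjoint sets $B_k=I_k\cup J_k$. On the set*

$$W:=S\setminus\bigcup_k(I_k\times J_k)$$

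*we have $\nabla\varphi_n\to-\infty$ in measure.*

*Proof.* No critical set splits a block, so no set in $\mathcal T$ does. Thus blocks are atoms.

Conversely, let $B$ be an atom. Let $T$ be the smallest critical set containing $B$, and let $T'$ be the intersection of $T$ with the largest critical set disjoint from $B$. Every critical set contains $T\setminus T'$ or is disjoint from it. The same then holds for every set in $\mathcal T$, whence $B=T\setminus T'$. Property (5.2) follows from Lemma 6.1.

Outside the blocks, $\mathcal T$ is nonatomic. Given $\varepsilon>0$, we can therefore partition $Z$ into finitely many sets $E_i\in\mathcal T$, each of which is a block or has $\mu(E_i)\le\varepsilon$. Then

$$(\mu\otimes\nu)\Big(W\setminus\bigcup_i\partial E_i\Big)\le\varepsilon\,\nu(Y).\tag{6.1}$$

By Lemma 5.1, $C_n(\bigcup_i\partial E_i)\to0$. Hence $ae^{\nabla\varphi_n}\to0$ in measure on $W$. □

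We now pass from convergence in measure to pointwise convergence. Off the blocks, each point $(x,y)$ may misbehave along its own subsequence and so produce its own critical sets. We therefore need an exceptional null set that serves all critical sets at once.

**Lemma 6.3 (Recurrence).** *Almost every $(x,y)\in W$ has the following two properties.*

(i) *Every critical set $T$ containing $S_x$ satisfies $\mu(W^y\cap T)>0$.*

(ii) *Every critical set $T$ disjoint from $S^y$ satisfies $\nu(W_x\setminus T)>0$.*

*Proof.* Call a pair of sets $N\subseteq Y$, $E\subseteq X$ *separated* if some critical set contains $N$ and is disjoint from $E$. Property (i) says that $(S_x,W^y)$ is not separated. Property (ii) says that $(W_x,S^y)$ is not separated.

We first check that the exceptional sets are measurable. The separated pairs form a closed subset of $L^1(\nu)\times L^1(\mu)$. Indeed, a convergent sequence of such pairs has a subsequence $(N_j,E_j)$ converging almost everywhere. If $T_j$ separates $(N_j,E_j)$, then the critical set $\liminf T_j$ separates the limit. Moreover, the section maps of a measurable set, such as $x\mapsto1_{S_x}\in L^1(\nu)$, are measurable with separable range, by the monotone class theorem. So the exceptional sets are measurable, and by Fubini's theorem it suffices to examine their sections.

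(i) Fix $y$, and let $T$ be the largest critical set disjoint from $W^y$. The exceptional points $x$ form the set $E:=\{x\in W^y:S_x\subseteq T\}$. The set $T\cup E$ is absorbing. By (5.1), $\mu^*(T)+\mu^*(E)\le\nu(T)=\mu^*(T)$. Thus $E$ is null.

(ii) Fix $x$, and let $T$ be the smallest critical set containing $W_x$. The exceptional points $y$ form the set $N:=\{y\in W_x:\mu(S^y\cap T)=0\}$. The set $T\setminus N$ is absorbing. By (5.1), $\mu^*(T)\le\nu(T)-\nu(N)$. Thus $N$ is null. □

**Lemma 6.4 (Pointwise convergence off the blocks).** *We have $u_n(x)v_n(y)\to0$ for almost every $(x,y)\in W$.*

*Proof.* By Lemma 6.3 and Fubini's theorem, almost every $(x,y)\in W$ satisfies three conditions:

- the identities (3.5) hold at $x$ and $y$ for all $n$;
- Lemma 6.3 (i) holds at $(x,y)$;
- Lemma 6.3 (ii) holds at $(x',y)$ for almost all $x'\in W^y$.

Fix such a point, and put $\psi_n:=\varphi_n-\varphi_n(x)$. Suppose the assertion fails at $(x,y)$. Then $\psi_n(y)\le M$ along a subsequence, for some $M<\infty$. By Lemmas 5.2 and 6.1, along a further subsequence the sets $G_n^\pm$ converge in measure to critical sets $T^\pm$. Along this subsequence, in the sense of measure,

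- $\psi_n\to+\infty$ on $T^+$, and $\psi_n$ is bounded above off $T^+$;
- $\psi_n\to-\infty$ off $T^-$, and $\psi_n$ is bounded below on $T^-$.

Since $v_{n-1}=\sigma_{n-1}v_n$, the first two identities in (3.5) give

$$\int a(x,y')\,\sigma_{n-1}(y')\,e^{-\psi_n(y')}\,d\nu(y')=1,\qquad\int a(x',y)\,e^{\psi_n(x')}\,d\mu(x')\le e^M.$$

Recall that $\sigma_{n-1}\to\sigma>0$ in measure. By Fatou's lemma, $T^-$ contains $S_x$, and $T^+$ is disjoint from $S^y$.

By Lemma 6.3 (i), the set $W^y\cap T^-$ has positive measure. By Lemma 6.3 (ii), almost every $x'$ in this set satisfies $\nu(W_{x'}\setminus T^+)>0$. Therefore

$$\{(x',y')\in W:\ x'\in T^-,\ y'\notin T^+\}$$

has positive measure. On this set $\nabla\varphi_n=\nabla\psi_n$ is bounded below in measure along the subsequence. This contradicts Lemma 6.2. □

On a block, pointwise convergence requires an integrable majorant of the scaling factors. We obtain one by fitting against their running maximum. The use of order properties of the fitting maps goes back to Fortet (1940).

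**Lemma 6.5 (Pointwise convergence on a block).** *In Theorem 5.3 (i), the convergence holds almost everywhere on $B$.*

*Proof.* Put $\tilde u_n:=e^{-\lambda_n}u_n$, $\tilde v_n:=e^{\lambda_n}v_n$ and $\gamma_n:=e^{\lambda_n-\lambda_{n+1}}$. Let $u:=e^\psi$ on $I$ and $v:=e^{-\psi}$ on $J$, both extended by $0$. By (3.5) and Theorem 5.3 we have $\gamma_n\to\gamma$ and

$$\tilde u_{n+1}K\tilde v_n=\gamma_n,\qquad\tilde v_nK^*\tilde u_n=1,\qquad uKv=\gamma\ \text{ on }I,\qquad vK^*u=1\ \text{ on }J.\tag{6.2}$$

Let $X':=\{x:\nu(S_x\cap J)>0\}$. For almost all $y\in J$ we have $S^y\subseteq X'$.

We claim that $\tilde u_n\to u$ in measure on $X'$. On $I$ this is Theorem 5.3. On $X\setminus I$, the integral of $\tilde u_nK(1_J\min(\tilde v_n,1))$ is at most $C_n(\partial B)$ and so tends to $0$. The second factor converges in $L^1(\mu)$ to a function that is positive on $X'$. This proves the claim.

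By Fatou's lemma, $\liminf K\tilde v_n\ge Kv>0$ on $X'$. Hence $U:=\sup_{n\ge1}\tilde u_n$ is finite almost everywhere on $X'$. We show next that

$$K^*U<\infty\quad\text{almost everywhere on }J.\tag{6.3}$$

Let $U_N:=\max_{1\le n\le N}\tilde u_n$ and $w_N:=1/K^*U_N$. Then $0<w_N\le\tilde v_n$ for $1\le n\le N$. Where $U_N=\tilde u_1$, we have $U_NKw_N\le\tilde u_1K\tilde v_1=\rho_1$. Where $U_N=\tilde u_{n+1}$ with $1\le n<N$, we have $U_NKw_N\le\tilde u_{n+1}K\tilde v_n=\gamma_n$. Thus

$$U_NKw_N\le\max\big(\rho_1,\sup\nolimits_n\gamma_n\big)\in L^1(\mu).\tag{6.4}$$

On $J_0:=J\cap\{K^*U=\infty\}$ we have $w_N\downarrow0$. By Fubini's theorem,

$$\nu(J_0)=\int_{J_0}w_NK^*U_N\,d\nu=\int_{X'}U_N\,K(w_N1_{J_0})\,d\mu.$$

The last integrand tends to $0$ almost everywhere on $X'$, since $U$ and $K\tilde v_1$ are finite there. It is dominated by (6.4). Hence $\nu(J_0)=0$, which is (6.3).

By (6.3) and dominated convergence, $K^*\tilde u_n(y)\to K^*u(y)$ for almost every $y\in J$. By (6.2), $\tilde v_n\to v$ almost everywhere on $J$.

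Now exchange rows and columns, using $V_N:=\max_{1\le n\le N}\tilde v_n$ and $w_N':=1/KV_N$. Here $w_N'\le\tilde u_{n+1}/\gamma_n$ for $1\le n\le N$, and (6.4) becomes $V_NK^*w_N'\le\max(\sigma_1,\sup_n\gamma_n^{-1})$. The same argument gives $K\tilde v_n\to Kv$, and so $\tilde u_n\to u$, almost everywhere on $I$. □

We arrive at the main result.

**Theorem 6.6 (Accumulation points of the IPF sequence).** *Let the data be as in Section 3, and let $A$ have a density $a$. Let $a_t$ be the density of $A(t)$ with respect to $\mu\otimes\nu$.*

(i) *The even-step subsequence $(a_{2n})$ converges almost everywhere to an integrable function $b$.*

(ii) *The odd-step subsequence $(a_{2n+1})$ converges almost everywhere to $b/\rho$.*

(iii) *The function $b$ vanishes outside the rectangles $I_k\times J_k$ of the blocks. On $I_k\times J_k$ it has the form $u(x)a(x,y)v(y)$ with positive finite factors. Its marginals there are $\gamma_k\mu|_{I_k}$ and $\nu|_{J_k}$, where $\gamma_k=\nu(J_k)/\mu(I_k)$ is the value of $\rho$ on $I_k$.*

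*Consequently, $(a_t)$ has at most two accumulation points with respect to convergence almost everywhere or in measure.*

*Proof.* Off $S$, all densities vanish. Statements (i) and (iii) follow from Lemma 6.4 on $W$, and from Theorem 5.3 and Lemma 6.5 on each of the countably many rectangles.

By symmetry, the odd-step subsequence also converges almost everywhere. Its limit is $b/\rho$, because $a_{2n+1}=a_{2n}/\rho_n$ and $\rho_n\to\rho>0$ in measure. □

Criteria for convergence of the measures now follow.

**Corollary 6.7 (Convergence in total variation).** *Let $A$ have a density. The following statements are equivalent.*

(a) *The even-step and odd-step subsequences converge in total variation.*

(b) *Some $C\in\mathcal C$ has row marginal $\mu^*$.*

(c) *The blocks cover $Z$.*

*They hold whenever $X$ or $Y$ is countable. The whole IPF sequence converges in total variation if and only if the marginals are feasible.*

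*Proof.* If (a) holds, the even-step limit proves (b).

Assume (b). By (2.2), $C(\partial E)=0$ for all critical $E$, and hence for all $E\in\mathcal T$. Since $C\ll\mu\otimes\nu$, inequality (6.1) gives $C(W)=0$. This implies (c).

Assume (c). The two limits in Theorem 6.6 then have the total masses $\nu(Y)$ and $\mu(X)$. Scheffé's lemma gives (a).

The complement of the blocks can be cut into pieces of arbitrarily small measure. So if $X$ or $Y$ is countable, the blocks cover that space. They cover the other one too, since $\mu^*(I_k)=\nu(J_k)$ and $\mu^*(X)=\nu(Y)$.

Feasibility gives $\rho=1$ and (b), so the two limits exist and coincide. Conversely, a limit of the whole sequence is dominated by $A$ and has both marginals. □

The next example shows that Theorem 6.6 has no counterpart for total variation or weak convergence.

**Example 6.8.** Let $\mu=\nu$ be Lebesgue measure on $[0,1]$, and let $a:=1_{\{x<y\}}$. Lemma 4.1 (iii) applies, so $\rho=1$. For each $s$, the two copies of $(s,1]$ form a critical set. Hence there are no blocks, and $a_t\to0$ almost everywhere.

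Under $C_n$, the difference $y-x$ is positive and its mean tends to $0$. We can thus choose recursively $1=d_0>d_1>\dots\to0$ and $n_0<n_1<\dots$ with $C_{n_k}(d_{k+1}<y-x\le d_k)\ge0.9$.

Now take $X=Y=[0,1]\times\{0,1\}$ with uniform marginals. Let the density at $((x,i),(y,j))$ be $2$ if $d_{k+1}<y-x\le d_k$ for some $k\equiv i+j \pmod 2$, and $0$ otherwise. The scaling factors do not depend on $i$ and $j$, and they are the same as before. At the steps $2n_k$, the open and closed set $\{i=j\}$ has alternately mass at least $0.9$ and at most $0.1$. So the even-step measures do not converge weakly.

## 7. General input measures

We now drop the assumption of a density.

### 7.1. Convergence of the procedure and its factors

We call $A$ *connected* if $A(\partial G)=0$ implies that $G$ or its complement is null. We say that the *uniform flow condition* holds if $\mu(X)=\nu(Y)$ and for every $\varepsilon>0$ there is $\eta>0$ such that

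$$A\big(I\times(Y\setminus J)\big)\le\eta\quad\Longrightarrow\quad\mu(I)+\eta\le\nu(J)\tag{7.1}$$

for all $I\subseteq X$ and $J\subseteq Y$ with $\varepsilon\le\mu(I)+\nu(J)\le2\mu(X)-\varepsilon$.

This condition depends on $A$ only through its null sets. For matrices it reduces to the strict flow inequalities (see Pukelsheim 2014). It is an analogue of strong ergodicity. The necessity proof below adapts the link between asymptotically invariant sets and coboundaries known from ergodic theory (Schmidt 1980). Rüschendorf and Thomsen (1998) relate the existence of scaling factors to the closedness of sum spaces.

**Theorem 7.1 (Convergence of the IPF procedure and its factors).** *Let the data be as in Section 3, and let $A$ be connected. The following statements are equivalent.*

(a) *The uniform flow condition holds.*

(b) *For every finite input $A'\approx A$, the IPF sequence converges in total variation, and there are numbers $\lambda_n$ such that $e^{-\lambda_n}u_n$ and $e^{\lambda_n}v_n$ converge in measure to positive finite functions.*

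(c) *For every finite $A'\approx A$, there are positive finite functions $u$ and $v$ such that $u(x)v(y)A'$ has the marginals $\mu$ and $\nu$.*

*Proof.* Assume (a). The condition holds for $A'$ as well, and it implies $\mu(G)\le\nu(G)$ for absorbing $G$. So $\rho=1$ by Lemma 4.1 (iii), and (7.1) shows that $Z$ is a block. Theorem 5.3 and (3.4) give (b). Passing to the limit in (b) gives (c).

Now assume (c), and suppose that (a) fails. By (c) there is a measure $D\approx A$ with marginals $\mu$ and $\nu$. In particular $\mu(X)=\nu(Y)$ and $m=\mu+\nu$. Since (7.1) fails, there are $\varepsilon>0$ and sets $E_k$, $k\ge0$, with $\kappa(E_k)\to0$ and

$$m(E_k)\ge\varepsilon,\qquad m(Z\setminus E_k)\ge\varepsilon.\tag{7.2}$$

By (2.2), $D(\partial E_k)=2D(\operatorname{out}E_k)+\nu(E_k)-\mu(E_k)$, and this tends to $0$. Passing to a subsequence, we may assume $D(\partial E_k)\le2^{-k}\exp(-3^{k+1})$. Put

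$$\theta:=\sum_k3^k\,\nabla1_{E_k},\qquad\Theta:=\sum_k3^k\,1_{\partial E_k}.$$

Almost everywhere these sums have finitely many nonzero terms. If $k$ is the last nonzero index, then $2\Theta\le3^{k+1}$. Hence $\int e^{2\Theta}dD<\infty$, and $A':=e^\theta D$ is finite. By (c), there is a finite function $\varphi$ on $Z$ such that $F:=e^{\nabla\varphi}A'$ has the marginals $\mu$ and $\nu$.

*Step 1: $F=D$.* The function $(\nabla\varphi)^-$ is $F$-integrable, because $z^-e^z\le1$. The function $(\nabla\varphi)^+\le\Theta+dF/dD$ is $D$-integrable. As in Beiglböck and Schachermayer (2011), let $\varphi^M$ be the truncation of $\varphi$ to $[-M,M]$. Then $\nabla\varphi^M$ has the same integral under $F$ and $D$, and $(\nabla\varphi^M)^\pm\uparrow(\nabla\varphi)^\pm$. Monotone convergence yields

$$\int(\nabla\varphi)^+dF+\int(\nabla\varphi)^-dD=\int(\nabla\varphi)^-dF+\int(\nabla\varphi)^+dD<\infty.$$

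So $\nabla\varphi$ is integrable under $F$ and $D$, with equal integrals.

We integrate the inequality $\Theta e^z\le e^\Theta+ze^z$, with $z=\nabla\varphi$, against $A'$. This shows that $\Theta$ is $F$-integrable. Termwise integration then gives $\int\theta\,dF=\int\theta\,dD$. Since $\log(dF/dD)=\nabla\varphi+\theta$, we obtain $\int\log(dF/dD)\,d(F-D)=0$. Hence $F=D$.

*Step 2: contradiction.* By Step 1, $\nabla\varphi=-\theta$ holds $A$-almost everywhere. For each $N$, the function $\varphi+\sum_{k\le N}3^k1_{E_k}$, taken modulo $3^{N+1}$, therefore has the same value at $x$ and at $y$ for $A$-almost all $(x,y)$. By connectedness it is constant. So for $(m\otimes m)$-almost all $(z,z')$ and all $N$,

$$\varphi(z')-\varphi(z)\equiv\sum_{k\le N}3^k\big(1_{E_k}(z)-1_{E_k}(z')\big)\pmod{3^{N+1}}.$$

For large $N$, both sides have modulus less than $3^{N+1}/2$, so they are equal. Thus $1_{E_k}(z)=1_{E_k}(z')$ for all large $k$. It follows that $m(E_k)\,m(Z\setminus E_k)\to0$, contrary to (7.2). □

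**Remark 7.2.** Theorem 7.1 covers many singular inputs. Let $D$ be a probability measure with marginals $\mu,\nu$ and maximal correlation $r<1$. An example is the law of an infinite sequence of independent standard normal pairs with correlation $1/2$. For $G=I\cup J$ we have

$$2D(\operatorname{out}G)+\nu(J)-\mu(I)=D(\partial G)\ge(\mu(I)-\nu(J))^2+(1-r)\big(\operatorname{Var}_\mu1_I+\operatorname{Var}_\nu1_J\big).$$

This implies the uniform flow condition. So the procedure converges for every finite input $A\approx D$, whether or not the I-divergence of $D$ relative to $A$ is finite.

### 7.2. A continuum of accumulation points

Let $X=Y=\mathbb R/\mathbb Z$, let $\mu=\nu$ be Lebesgue measure, and fix an irrational $\alpha$. Let $D_1$ be the law of $(x,x)$ and $D_0$ the law of $(x,x+\alpha)$ under $\mu$. Put $D_p:=pD_1+(1-p)D_0$ and $s(z):=1/(1+e^{-z})$. For a real function $\theta$ on $X$ we define the singular input

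$$A_\theta:=s(\theta(x))\,D_1+s(-\theta(x))\,D_0\approx D_{1/2}.$$

A measure dominated by $A_\theta$ with row marginal $\mu$ has the form $f(x)D_1+(1-f(x))D_0$. Its column marginal is $\nu$ if and only if $f(y)=f(y-\alpha)$ almost everywhere, that is, if and only if $f$ is constant. So the feasible measures are exactly the $D_p$ with $0\le p\le1$.

The construction is a continuous relative of the cyclic bidiagonal matrix, whose fit is sensitive to a single tiny entry (Malavolta et al 2026). Let $L^0$ be the space of real functions on $X$, with a complete metric $d$ for convergence in measure.

**Theorem 7.3 (Continuum of accumulation points).** *For all $\theta$ in a dense $G_\delta$ subset of $L^0$, the following holds for the input $A_\theta$. The set of total variation accumulation points of the even-step subsequence, and also of the odd-step subsequence, is $\{D_p:0\le p\le1\}$. In particular, neither subsequence converges weakly, and neither has $A_\theta$-densities that converge in measure.*

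*Proof.* *Step 1: the recursion.* The functions $\ell(z):=\log s(z)$ and $\bar\ell(z):=-\log s(-z)$ are increasing, and $\ell(z)+\bar\ell(z)=z$. Define

$$(M_\beta\theta)(x):=\ell(\theta(x))+\bar\ell(\theta(x+\beta)),\qquad M:=M_\alpha\circ M_{-\alpha}.$$

The row marginal of $A_\theta$ is $\mu$, so $A(1)=A_\theta$. In column $y$, the logarithmic ratio of the weights of $(y,y)$ and $(y-\alpha,y)$ is $\zeta(y):=(M_{-\alpha}\theta)(y)$. Column fitting replaces these weights by $s(\zeta(y))$ and $s(-\zeta(y))$. In row $x$, the logarithmic ratio is then $(M_\alpha\zeta)(x)$. By induction,

$$A(2n+1)=A_{M^n\theta}.\tag{7.3}$$

The map $M_\beta$ is continuous on $L^0$ and commutes with translations. On bounded functions it preserves constant upper and lower bounds as well as the integral. It also satisfies

$$\|M_\beta\theta-M_\beta\theta'\|_1\le\|\ell(\theta)-\ell(\theta')\|_1+\|\bar\ell(\theta)-\bar\ell(\theta')\|_1=\|\theta-\theta'\|_1.$$

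Note finally that $\theta\mapsto A_\theta$ is continuous from $L^0$ to the total variation norm.

*Step 2: bounded $\theta$.* The functions $M^n\theta$ are uniformly bounded, and their $L^1$-moduli of continuity are at most that of $\theta$. By the Kolmogorov–Riesz theorem they form a relatively compact subset of $L^1$. Let $\theta'$ be an accumulation point. By Lemma 4.1 (iii) we have $\sigma_n\to1$, so $A_{\theta'}$ is feasible and $\theta'$ is constant. The integral is preserved, and hence

$$M^n\theta\to\int\theta\,d\mu\quad\text{in }L^1.\tag{7.4}$$

*Step 3: generic $\theta$.* For $q\in\mathbb Q$ and $k\ge1$, the set

$$O_{q,k}:=\bigcup_{n\ge k}\{\theta\in L^0:\ d(M^n\theta,q)<1/k\}$$

is open. By (7.4) it contains all bounded functions with integral $q$. These are dense in $L^0$, since the integral of a bounded function can be adjusted on a set of arbitrarily small measure. By Baire's theorem, $\bigcap_{q,k}O_{q,k}$ is a dense $G_\delta$ set.

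Let $\theta$ belong to this set. By (7.3), every $D_{s(q)}$ with $q\in\mathbb Q$ is an accumulation point of the odd-step subsequence, and hence so is every $D_p$. Conversely, every accumulation point is feasible because $\sigma_n\to1$. By (3.4), the even-step subsequence has the same accumulation points. □

The input $A_\theta$ is connected and equivalent to a feasible measure. It also satisfies $\mu(G)<\nu(G)$ for every absorbing $G$ other than $\emptyset$ and $Z$. So the uniformity in (7.1) cannot be omitted.

## 8. Outlook

Theorem 7.1 characterizes convergence of the procedure together with its factors, simultaneously for all inputs with given null sets. It does not decide convergence of the measures for a single singular input. By (7.4) and Theorem 7.3, convergent and divergent inputs can have the same null sets and the same prescribed marginals. A criterion for a single input must therefore use more than these data.

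It also remains open which classes of equivalent singular measures have convergent even-step and odd-step subsequences for all marginals. For densities, we do not know whether the row densities $\rho_n$ converge almost everywhere outside the blocks.
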